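# Sharing Across Attention Heads Can Save Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diep et al. proposed generating the low-rank adapters of all attention heads with one hypernetwork, and argued that this lowers sample complexity from exponential to polynomial. Their argument concerns parameter recovery in a mixture-of-experts surrogate. We prove such a separation for the test error of a softmax attention layer trained by gradient methods, in a setting where the shared and unshared adapters represent the same functions. On a retrieval task with $N$ tokens and $H$ heads, query adapters produced by $G$ separate generators have sample complexity $N^{\Theta(G)}$. LoRA therefore needs $N^{\Theta(H)}$ examples, while stochastic gradient descent on one hypernetwork needs polynomially many. The lower bound is unconditional. It allows exact gradients, arbitrary losses and step sizes, adaptive optimizers and many epochs. We also show that the gain depends on the heads' key coordinates. A change of coordinates that preserves the pre-trained function can remove the gain, and a simple modification of the hypernetwork restores it.

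## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a frozen projection by adding a product $BA$ of two thin matrices. In a multi-head layer, each head owns one block $B_h$ of the matrix $B$. The method HyRA of Diep et al. [2] produces all these blocks from a single hypernetwork [3], and its largest reported gains occur when data are scarce. The explanation offered in [2] is that sharing turns an exponential sample complexity into a polynomial one.

The existing theory does not establish this for prediction. The lower bound in [2] concerns a parameter loss in a hierarchical mixture of experts. Its proof splits an expert into two copies with the same gate and opposite perturbations. These perturbations cancel in the regression function, so the bound reflects non-identifiability and does not limit test accuracy.

There is also a more basic difficulty. A hypernetwork with at least as many hidden units as heads, as in the experiments of [2], can generate arbitrary blocks $B_1,\dots,B_H$. No argument about the size of the function class can then distinguish it from LoRA. This leaves the following question.

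> **(Q)** *Can sharing across heads reduce, from exponential to polynomial, the number of examples that gradient training needs in order to predict well, without changing the function class?*

We show that it can, on a task in which the layer must find one token and evaluate a function of its content. Each head carries only part of that content, so the prediction is informative only when all heads attend to the right token together. For separately parameterized heads this happens with exponentially small probability. A hypernetwork sends the gradient noise of each head to all the others, which correlates their queries. A constant correlation makes joint success polynomially likely, and from there gradient descent converges.

**Contributions.**

- We prove an exponential sample lower bound for LoRA that needs no gradient noise and no hardness assumption (Theorem 1 and Corollary 1).
- We prove that stochastic gradient descent (SGD) on a hypernetwork adapter, started at the pre-trained model and with all adapter layers trained, learns the same task from polynomially many examples (Theorem 2).
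- The two bounds match, up to a constant in the exponent, for every intermediate amount of sharing (Corollary 2).
- We identify which heads can profit from a common generator, and give a version of HyRA that does not depend on the key coordinates (Corollary 3).

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and assume $H,N\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

**Multi-head attention.** A classification token $x_{\rm cls}$ of unit norm attends to $N$ context tokens $x_\gamma$. Head $h\in[H]$ has query $w_h=(W_{Q,h}+B_hA)x_{\rm cls}\in\mathbb R^p$ and output

$$o_h=\sum_\gamma \pi_h(\gamma)\,W_{V,h}x_\gamma\in\mathbb R^q,\qquad \pi_h(\gamma)\propto\exp\langle w_h,W_{K,h}x_\gamma\rangle .$$

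The matrices $W_{Q,h},W_{K,h},W_{V,h}$ are frozen, and the adapter has any rank $r\ge1$. We take $W_{Q,h}x_{\rm cls}=0$, so the pre-trained heads attend uniformly. We write $a=Ax_{\rm cls}\in\mathbb R^r$. A gradient step on $A$ induces the same gradient step on $a$.

**Adapters with $G$ generators.** Partition the heads into $G$ groups, and let $j(h)$ be the group of head $h$. Each head has a feature vector $z_h(\vartheta)\in\mathbb R^m$, and each group has an output matrix $W_j\in\mathbb R^{p\times rm}$. Set $B_h=W_{j(h)}(I_r\otimes z_h)$, so that

$$w_h=W_{j(h)}\big(a\otimes z_h(\vartheta)\big). \tag{1}$$

The trainable parameter is $\theta=(W,a,\vartheta)$, where $W=(W_1,\dots,W_G)$. The two extreme cases are the following.

- **LoRA** has $G=H$, $m=1$ and $z_h=1$.
- **HyRA** has $G=1$ and $z_h=(1,\sigma(W'\,\mathrm{LN}(e_h)))$. Here $\sigma$ is the sigmoid, $\mathrm{LN}$ is layer normalization with its usual stabilizing constant, $e_h\in\mathbb R^{d_e}$, and $\vartheta=(W',e_1,\dots,e_H)$.

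The second case is the up-projection generator of [2] with an output bias. We parameterize $A$ directly in both cases, so they differ only in how the blocks $B_h$ are produced.

If $m,d_e>H$, the vectors $z_h$ can be made linearly independent, and then every tuple $(B_1,\dots,B_H)$ is attainable. The two adapters then represent exactly the same functions.

## 3 Theoretical Developments

Section 3.1 describes the task. Sections 3.2 and 3.3 give the lower and upper bounds.

### 3.1 Multi-head LoRA meets Token Retrieval

**Tokens.** Positions are indexed by an abelian group $\Gamma$ of $N$ orthogonal $p\times p$ matrices, which serves as a multiplicative positional code. A prompt consists of a cue $\xi\sim\mathcal N(0,I_p)$ and contents $v_{\gamma,h}\sim\mathcal N(0,I_q)$, all independent. The tokens and the frozen projections are

$$x_\gamma=(\gamma\xi,v_{\gamma,1},\dots,v_{\gamma,H}),\qquad W_{K,h}x_\gamma=\kappa_h\gamma\xi,\qquad W_{V,h}x_\gamma=v_{\gamma,h}.$$

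We call $\kappa=(\kappa_1,\dots,\kappa_H)\in\Gamma^H$ the *gauge*. It records the coordinates in which each head writes its keys. Multiplying $W_{Q,h}$ and $W_{K,h}$ by the same orthogonal matrix does not change the pre-trained function. The gauge is *aligned* if all $\kappa_h$ are equal, as happens when the heads share one key projection.

**Labels.** Fix a unit vector $w_*\in\mathbb R^p$ and any nonzero multilinear form $T$ on $(\mathbb R^q)^H$. Put $f=\operatorname{sign}T$. The target position and the label are

$$\gamma_*=\arg\max_{\gamma\in\Gamma}\langle w_*,\gamma\xi\rangle,\qquad y=f(v_{\gamma_*,1},\dots,v_{\gamma_*,H}).$$

For $q=1$, the label is the parity of the signs stored in the target token.

**Readout.** The frozen network above the attention layer computes a smoothed version of $f$:

$$f_\tau(o)=\mathbb E_\zeta\, f(o+\tau\zeta)\in[-1,1],\qquad \zeta\sim\mathcal N(0,I_{Hq}),\quad 0<\tau\le1 .$$

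The prediction is the sign of $f_\tau(o_1,\dots,o_H)$. Thus the pre-trained model can already evaluate a token, and fine-tuning must teach it which token to read.

### 3.2 Without Shared Structure

**Problem setup.** Backpropagation into a query adapter uses the contents of an example only through the head outputs and their Jacobians. We allow any use of this information.

A *first-order learner with $n$ examples and $E$ passes* receives the cues and labels of $n$ training examples and the cue of one test example. A *call* specifies one of these $n+1$ examples, a head $h$ and a query $w_h$. It returns the exact values of $o_h$ and $\partial o_h/\partial w_h$. Calls may be chosen adaptively and in any order, with at most $E$ calls for each pair of an example and a head. The learner then predicts the test label. It has unlimited memory and computation, and it may know $\Gamma$, $T$ and $w_*$.

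This definition includes $E$ epochs of gradient training of any query adapter, with any loss and batch size. The readout may also be replaced by an arbitrary trainable network.

**Theorem 1.** *Let the gauge be random and independent of the prompts and of the learner's randomness. Suppose that $G$ of its components are independent and uniform on $\Gamma$. Then every first-order learner with $n$ examples and $E$ passes satisfies*

$$\mathbb P(\text{the test prediction is wrong})\ \ge\ \frac12-\frac{n+1}{2}\left(\frac{5E(p+1)q}{N}\right)^{G/2}. \tag{2}$$

*This remains true if the cues have any distribution and $\gamma_*$ is any function of the cue.*

Standard training cannot distinguish a fixed gauge from a random one. Call a training procedure for (1) *equivariant* if its initial law is invariant under the maps $W_j\mapsto\gamma_jW_j$, for all $\gamma_1,\dots,\gamma_G\in\Gamma$, and its update rule commutes with these maps.

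Zero and i.i.d. centered Gaussian initializations of $W$ are invariant. SGD commutes with these maps, with or without momentum, weight decay, norm clipping or normalized steps. So do Adam and AdamW when $\Gamma$ consists of diagonal sign matrices.

**Corollary 1.** *In every fixed gauge, including the aligned one, $E$ epochs of equivariant training of an adapter with $G$ generators satisfy (2).*

Both proofs are in Appendix B.1.

**Sample complexity of LoRA.** To reach test error $1/4$, LoRA needs at least

$$\tfrac12\big(N/(5E(p+1)q)\big)^{H/2}-1$$

examples, whatever its rank. The same holds for full fine-tuning of the query matrices and for a separate hypernetwork per head. Extra parameters and nonlinear generators do not help as long as each head has its own output matrix.

### 3.3 With Shared Structure

**Problem setup.** We make three assumptions.

**(A.1)** The space $\mathbb R^p$ is a sum of pairwise inequivalent, nontrivial, irreducible real representations of $\Gamma$, and $\operatorname{tr}\gamma\le p/4$ for all $\gamma\ne I$.

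**(A.2)** We have $\langle w_*,\gamma w_*\rangle\le1/2$ for all $\gamma\neq I$.

**(A.3)** Each $z_h$ is a $C^2$ map into $[0,1]^m$ with $\mathbf 1^\top z_h\ge1$. Its first two derivatives have norm at most $\Lambda(1+\|\vartheta-\vartheta_0\|)^2$, where $\Lambda\ge1$ and $\vartheta_0$ is the initial value. For some $\rho\in(0,1]$, we have $\langle z_h(\vartheta_0),z_{h'}(\vartheta_0)\rangle\ge\rho m$ whenever $h$ and $h'$ lie in the same group.

Appendix B.3 verifies these assumptions in the cases of interest. Assumption (A.1) holds for suitable sign codes and rotary codes [4]. Assumption (A.3) holds for LoRA with $\rho=1$, and with high probability for a randomly initialized HyRA with $\rho=1/8$.

**Training.** We minimize the hinge loss, which equals $1-yf_\tau(o)$ because $|f_\tau|\le 1$.

1. Start from $W=0$, $\vartheta=\vartheta_0$, and any $a$ of norm $2\sqrt H\log(8NH)$.
2. Take one gradient step on a single example, normalized so that each $W_j$ moves by one in Frobenius norm. The gradients of $a$ and $\vartheta$ vanish at this step.
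3. Run $n$ steps of plain SGD on all of $\theta$, with a constant step size $\eta$ and one fresh example per step.

This procedure is equivariant, so Corollary 1 applies to it.

**Theorem 2.** *Assume (A.1)–(A.3), and let the gauge be constant on each of the $G$ groups. Let $\varepsilon,\delta\in(0,1/2)$, $\tau\le\varepsilon/(4H)$ and $p\ge C\rho^{-2}G\log^2(NH/\delta)$. There are a step size $\eta$ and a sample size*

$$n\ \le\ \Big(\frac{qm\Lambda}{\tau\delta}\Big)^{C}\,(NH)^{CG/\rho^2},$$

*neither depending on $w_*$, such that the following holds with probability at least $1-\delta$. The last iterate has population hinge loss, and hence test error, at most $\varepsilon$.*

The proof is in Appendix B.2.

**Sample complexity of HyRA.** For $G=1$ and $\rho=1/8$, the bound is a fixed polynomial. As an example, take $H$ large, $q=1$, $p=H$, a sign code with $H^4\le N\le2H^4$, and an aligned gauge. HyRA reaches error $\varepsilon$ after one pass over $\mathrm{poly}(H/\varepsilon)$ examples. LoRA, trained by SGD or AdamW for up to $H$ epochs, needs at least $\frac12(H^2/10)^{H/2}-1$ examples to reach error $1/4$. Both start from the same function and range over the same function class.

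The two theorems also match between these extremes.

**Corollary 2.** *Assume (A.1)–(A.3) with $\rho\ge1/8$ and $m,\Lambda\le N^{O(1)}$, and let the gauge be aligned. Let $p\ge CH\log^2(NH)$, $N\ge(pq)^4$ and $\tau=1/(32H)$. For every $G\in[H]$, the best equivariant training of an adapter with $G$ generators, using at most $N^{1/4}$ epochs, has sample complexity $N^{\Theta(G)}$ for expected test error $1/4$.*

*Proof.* Corollary 1 gives $n+1\ge\frac12(\sqrt N/10)^{G/2}$. Theorem 2 with $\varepsilon=\delta=1/8$ gives $n\le N^{O(G)}$, since $H,q\le N$. ∎

## 4 Gauge-aligned Sharing

A hypernetwork makes the vectors $w_h$ similar. This makes the attention patterns similar only if the heads write their keys in the same coordinates. In grouped-query attention [5], the heads of one key group do so by construction. The pre-training loss, however, is indifferent to the relative gauge of different key groups.

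This suggests reading the gauge from the frozen weights. Define *gauge-aligned HyRA* by

$$B_h=W_{K,h}W_{K,1}^\top\,W_1\,(I_r\otimes z_h). \tag{3}$$

It has the same trainable parameters as HyRA.

**Corollary 3.** *Keep the conditions of Corollary 2, except that the heads form $G_0$ key groups whose gauges are independent and uniform. Consider expected test error $1/4$.*

1. *Every first-order learner with at most $N^{1/4}$ passes needs $N^{\Omega(G_0)}$ examples. This includes HyRA and every other query-adapter generator that does not read the frozen key matrices.*
2. *One hypernetwork per key group needs $N^{O(G_0)}$ examples.*
3. *Gauge-aligned HyRA needs $N^{O(1)}$ examples, in every gauge.*

*Proof.* The first claim follows from Theorem 1, and the second from Theorem 2 with $G=G_0$. For the third, note that $W_{K,h}W_{K,1}^\top=\kappa_h\kappa_1^\top$ and $\langle\kappa_h\kappa_1^\top w,\kappa_h\gamma\xi\rangle=\langle w,\kappa_1\gamma\xi\rangle$. So (3) is HyRA in the aligned gauge $\kappa_1$, and Theorem 2 applies with $G=1$. ∎

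## 5 Conclusion

On the retrieval task studied here, the logarithm of the sample complexity of gradient fine-tuning is proportional to the number of separately generated groups of heads. Cross-head sharing can therefore give the exponential-to-polynomial improvement proposed in [2]. The improvement comes from coordinating the heads during training, and it requires their keys to be expressed in common coordinates.

The results concern one attention layer, a synthetic task and query adapters. The lower bound uses the symmetry of the positional code. It does not cover key adapters, or value adapters that read the coordinates of other heads, such as those also trained in [2]. The polynomial in Theorem 2 has large degree, which we have not optimized. Whether this mechanism accounts for the gains observed on real benchmarks remains an empirical question.

---

# Supplement

Appendix A discusses earlier work, and Appendix B contains the proofs.

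## A Related Works

**Statistical theory of adapters and attention.** Comparisons of exponential and polynomial rates through mixture-of-experts surrogates have been made for prefix tuning [6], reparameterized LoRA [7], HyRA [2] and gated attention [8]. They concern parameter recovery by a global least-squares estimator. Other recent work studies minimax rates for multi-head interactions [9], a solvable model of LoRA [10], and the rank needed to approximate an attention update [11]. Our question is different: we compare gradient training of two parameterizations of one function class.

**Weight sharing.** The closest earlier separation is due to Shalev-Shwartz, Shamir and Shammah [12]. They show that tying convolutional filters lets population gradient descent learn a parity of patches in polynomially many steps, provided the target also has a degree-one component that reveals the filter. Malach and Shalev-Shwartz [13] give a further computational separation between convolutional and fully connected networks. Our separation counts samples, uses no low-degree component in the contents, and does not shrink the function class.

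**Lower bounds for gradient methods.** Using equivariance to replace one target by its orbit is an idea of Ng [14]. Li, Zhang and Arora [15] used it to obtain polynomial sample separations. Abbe and Boix-Adserà [16] used it to obtain superpolynomial bounds for noisy gradient descent, and for SGD under a cryptographic assumption. The per-head gauge symmetry of attention is well known; see [17] for its interaction with Adam.

Unconditional bounds for exact SGD must use the architecture, since SGD on a suitably designed network can emulate general learning algorithms [18]. Barzilai and Shamir [19] prove such bounds for one-pass vanilla SGD on multi-index models, under conditions on the step size and gradient moments. For attention, Chen and Li [20] prove statistical-query and cryptographic lower bounds, and Vural et al. [21] bound methods that see attention outputs at initialization. Theorem 1 allows exact derivatives at adaptively chosen queries, with reuse of examples. Its conditioning step is borrowed from lower bounds for matrix–vector queries [22, 23].

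**Convergence.** Differentiating a smoothed classification loss toward the teacher in order to exclude bad stationary points is familiar from halfspace learning [24]. Lemma 2 combines this idea with a Poincaré inequality on the cone of cues that select a given token.

## B Proofs of Theoretical Results

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $k=E(p+1)$. We may assume $5kq<N$, since otherwise (2) is trivial. The test example has index $n+1$.

**Step 1. Moving the gauge into the label.** For example $i$ and head $h$, let $V_{ih}\in\mathbb R^{N\times q}$ be the matrix whose row $V_{ih}(\kappa_h\gamma)$ is the content $v_{\gamma,h}$ of that example. These are independent standard Gaussian matrices, independent of the gauge and of the cues.

A call with query $w$ returns

$$\sum_\gamma\pi(\gamma)V_{ih}(\gamma)\qquad\text{and}\qquad\sum_\gamma\pi(\gamma)\Big(\gamma\xi_i-\sum_{\gamma'}\pi(\gamma')\gamma'\xi_i\Big)V_{ih}(\gamma)^\top,$$

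where $\pi(\gamma)\propto\exp\langle w,\gamma\xi_i\rangle$. These are $p+1$ linear combinations of the rows of $V_{ih}$. Their coefficients are known to the learner and do not involve $\kappa$. The gauge enters only through the true labels

$$f_i=f\big(V_{i1}(\kappa_1\gamma_{*,i}),\dots,V_{iH}(\kappa_H\gamma_{*,i})\big).$$

We strengthen the learner by letting it ask for $u^\top V_{ih}$ for any $k$ adaptively chosen vectors $u\in\mathbb R^N$ per pair $(i,h)$. By Gram–Schmidt and padding, we may assume that it uses exactly $k$ orthonormal vectors for each pair.

**Step 2. Random labels.** Let $\mathbb Q$ be the law of the experiment in which $y_1,\dots,y_n$ are replaced by independent uniform signs. Under $\mathbb Q$, the learner's entire transcript $\mathcal T$ is independent of $\kappa$.

Let $\Pi_{ih}$ be the orthogonal projection onto the span of the vectors used so far for $(i,h)$, and put $M_{ih}=\Pi_{ih}V_{ih}$. Under $\mathbb Q$, given the history and $\kappa$, the matrices $V_{ih}$ are independent and distributed as $M_{ih}+(I-\Pi_{ih})\Xi$, where $\Xi$ is a standard Gaussian matrix.

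This follows by induction on the queries. The next unit vector $u$ is determined by the history and is orthogonal to the range of $\Pi_{ih}$. Its answer $u^\top\Xi$ is therefore standard Gaussian and independent of $(I-\Pi_{ih}-uu^\top)\Xi$.

In particular, the transcript has the same law as if the answers for each pair $(i,h)$ were read from a list of $k$ independent $\mathcal N(0,I_q)$ vectors drawn in advance. So the final values of $\|M_{ih}\|_F^2$ are independent $\chi^2_{kq}$ variables.

**Step 3. The transcript says little about a true label.** Put $b_i=\mathbb E_{\mathbb Q}[f_i\mid\mathcal T,\kappa]$. The conditional law of the row $V_{ih}(\gamma)$ is

$$\mu=\mathcal N\big(M_{ih}(\gamma),\,(1-\Pi_{ih}(\gamma,\gamma))I_q\big).$$

Let $\mu^-$ be its reflection through the origin, and let $d_{ih}(\gamma)\le 1$ be the total variation distance between $\mu$ and $\mu^-$. Since $f$ is odd in every block, each factor $\mu$ in the integral defining $b_i$ can be replaced by $(\mu-\mu^-)/2$. Writing $\mathcal H$ for the set of $G$ heads in the theorem, we obtain

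$$|b_i|\le\prod_{h\in\mathcal H}d_{ih}(\kappa_h\gamma_{*,i}).$$

The total variation distance between $\mathcal N(x,s^2I)$ and $\mathcal N(-x,s^2I)$ is at most $\sqrt{2/\pi}\,\|x\|/s$. Using this when $\Pi_{ih}(\gamma,\gamma)\le1/2$, and the bound $1$ otherwise, gives

$$d_{ih}(\gamma)\le2\Pi_{ih}(\gamma,\gamma)+\tfrac{2}{\sqrt\pi}\|M_{ih}(\gamma)\|.$$

By $\operatorname{tr}\Pi_{ih}=k$ and Cauchy–Schwarz,

$$\frac1N\sum_\gamma d_{ih}(\gamma)\le\frac{2k}N+\frac{2\|M_{ih}\|_F}{\sqrt{\pi N}}.$$

Average first over the independent uniform gauges, and then use the independence from Step 2:

$$\mathbb E_{\mathbb Q}|b_i|\le\Big(\frac{2k}{N}+\frac2{\sqrt\pi}\sqrt{\frac{kq}N}\Big)^G\le\Big(\frac{5kq}N\Big)^{G/2}. \tag{4}$$

The last step uses $5kq<N$ and $2/\sqrt5+2/\sqrt\pi<\sqrt5$.

**Step 4. Change of measure.** The true experiment has density $\prod_{i\le n}(1+y_if_i)$ with respect to $\mathbb Q$. Let $\hat y\in\{\pm1\}$ be the prediction, and put $L=\prod_{i\le n}(1+y_ib_i)\ge0$. The $f_i$ are independent given $(\mathcal T,\kappa)$. Hence $\mathbb E_{\mathbb Q}L=1$ and

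$$\mathbb E[\hat yf_{n+1}]=\mathbb E_{\mathbb Q}[\hat y\,b_{n+1}L]\le\mathbb E_{\mathbb Q}|b_{n+1}|+\mathbb E_{\mathbb Q}(L-1)_+ .$$

Moreover, $\mathbb E_{\mathbb Q}(L-1)_+=\mathbb E_{\mathbb Q}(1-L)_+$, and $L\ge\prod_{i\le n}(1-|b_i|)\ge1-\sum_{i\le n}|b_i|$. Therefore

$$\mathbb E[\hat yf_{n+1}]\le\sum_{i\le n+1}\mathbb E_{\mathbb Q}|b_i|.$$

The error probability equals $(1-\mathbb E[\hat yf_{n+1}])/2$, so (4) gives (2). ∎

*Proof of Corollary 1.* Fix $\gamma_1,\dots,\gamma_G\in\Gamma$. Replacing $\kappa_h$ by $\gamma_{j(h)}\kappa_h$ and $W_j$ by $\gamma_jW_j$ leaves every attention score unchanged. It multiplies the gradient of $W_j$ by $\gamma_j$ and leaves the other gradients unchanged.

By equivariance and induction on the steps, the runs in the two gauges can be coupled so that they compute the same function throughout. Their error probabilities are therefore equal. Now draw the $\gamma_j$ independently and uniformly, and apply Theorem 1 with one head from each group. ∎

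### B.2 Proof of Theorem 2

By the coupling just described, we may take $\kappa_h=I$ for all $h$. Write $F=\mathbb E[yf_\tau(o)]$. Training is then stochastic gradient ascent on $F$, and the test error is at most $1-F$.

Lemma 1 computes $F$. Lemma 2 shows that $F$ is close to $0$ or to $1$ wherever its gradient is small. Lemma 3 shows that the first step moves $F$ away from $0$. Lemma 4 treats the remaining steps.

We use three standard facts.

**(F1)** Let $\nu$ be the standard Gaussian measure conditioned on a convex set with nonempty interior. Every Lipschitz $C^1$ function $\varphi$ satisfies

$$\mathbb E_\nu|\varphi-\mathbb E_\nu\varphi|\le\sqrt{\pi/2}\;\mathbb E_\nu\|\nabla\varphi\|.$$

For the Gaussian measure itself, this is Pisier's inequality [25]. It transfers to $\nu$ because $\nu$ is the image of the Gaussian measure under a $1$-Lipschitz map, by Caffarelli's contraction theorem [26, 27].

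**(F2)** (Hanson–Wright [28].) For a standard Gaussian vector $X$, a square matrix $B$ and $L\ge1$, with probability at least $1-2e^{-L}$,

$$|\langle X,BX\rangle-\operatorname{tr}B|\le C\big(\|B\|_F\sqrt L+\|B\|L\big).$$

**(F3)** If $X$ is standard Gaussian and $\mathcal A=-\mathcal A$, then $\mathbb P(X\in x+\mathcal A)\ge e^{-\|x\|^2/2}\,\mathbb P(X\in\mathcal A)$. This follows by shifting the density and using $\cosh\ge1$.

For a cue $\xi$ and $\gamma\ne\gamma_*$, define

$$\Delta_{h\gamma}=\langle w_h,(\gamma_*-\gamma)\xi\rangle,\qquad u_{h\gamma}=e^{-\Delta_{h\gamma}},\qquad U_h=\sum_{\gamma\ne\gamma_*}u_{h\gamma}.$$

Define $\alpha_h\in(0,1)$ by

$$\alpha_h^{-2}=1+\sum_{\gamma\ne\gamma_*}u_{h\gamma}^2+\tau^2(1+U_h)^2 . \tag{5}$$

**Lemma 1.** *The conditional margin $P(\xi)=\mathbb E[yf_\tau(o)\mid\xi]$ equals*

$$S(\alpha)=\sum_{k_1,\dots,k_H\ge1}\mu_k\prod_h\alpha_h^{k_h},$$

*where the weights $\mu_k\ge0$ depend only on $T$ and sum to one. Moreover, $1-S(\alpha)\le\sum_h\sqrt{1-\alpha_h^2}$.*

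*Proof.* Given $\xi$, the pairs $(v_{\gamma_*,h},\,o_h+\tau\zeta_h)$ are Gaussian and independent over $h$. Their coordinatewise correlation is $\pi_h(\gamma_*)/\sqrt{\|\pi_h\|^2+\tau^2}$, which equals $\alpha_h$.

The function $f$ is invariant under positive rescaling of each block. So $P=\mathbb E f(v)f(v')$, where $v_h$ and $v_h'$ are $\alpha_h$-correlated standard Gaussian vectors. The Hermite expansion gives the stated series, with $\mu_k$ the squared norm of the component of $f$ that has degree $k_h$ in block $h$. Oddness in each block excludes $k_h=0$.

For the inequality, replace $v_h$ by $v'_h$ one block at a time. Given the other blocks, $T$ is almost surely a nonzero linear form in block $h$. Its sign therefore changes with probability $\arccos(\alpha_h)/\pi$. Hence

$$1-S\le\sum_h\frac2\pi\arccos\alpha_h\le\sum_h\sqrt{1-\alpha_h^2}.\qquad∎$$

**Lemma 2.** *For all queries $w_1,\dots,w_H$ and every $h$, we have $\langle\nabla_{w_h}F,w_*\rangle\ge0$. Put*

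$$D=\sum_h\langle\nabla_{w_h}F,w_*\rangle,\qquad R=\sum_h\langle\nabla_{w_h}F,w_h\rangle,\qquad M=\max_h\|w_h\|.$$

*Then*

$$F\,(1-H\tau-F)\le4N\sqrt{MD}+3H\sqrt{N/\tau}\;D^{1/4}, \tag{6}$$

$$|R|\le4NH\tau^{-3/2}D^{1/4}. \tag{7}$$

*Proof.* **Step 1. Pointwise bounds.** By (5),

$$\omega_{h\gamma}:=\frac{\partial P}{\partial\Delta_{h\gamma}}=\partial_hS\cdot\alpha_h^3\big(u_{h\gamma}^2+\tau^2u_{h\gamma}(1+U_h)\big)\ge0 .$$

Put $\Omega_h=\sum_\gamma\omega_{h\gamma}$ and $\Omega=\sum_h\Omega_h$.

We have $k\alpha^{k-1}\le1/(1-\alpha)$ and $\alpha_h^2\le1/(1+\tau^2)$, so $\partial_hS\le4/\tau^2$. Comparing with (5) gives $\Omega_h\le4\alpha_h/\tau^2$.

If $\Delta_{h\gamma}\le0$, then $\alpha_h\le1/u_{h\gamma}$. If $\Delta_{h\gamma}\ge0$, then $\alpha_h^2(u_{h\gamma}^2+\tau^2u_{h\gamma}(1+U_h))\le u_{h\gamma}$. Therefore

$$\Omega\le4H/\tau^2,\qquad\omega_{h\gamma}\le4\tau^{-2}e^{-|\Delta_{h\gamma}|}. \tag{8}$$

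For a lower bound, Lemma 1 gives $\alpha_h\partial_hS\ge P$, and (5) gives

$$0\le\alpha_h^{-2}-1-\tau^2\le2\sum_\gamma\big(u_{h\gamma}^2+\tau^2u_{h\gamma}(1+U_h)\big).$$

Hence $\Omega_h\ge\frac12P(1-\alpha_h^2-\tau^2)$. By Lemma 1 and Cauchy–Schwarz,

$$P(1-P)\le P\sum_h\sqrt{1-\alpha_h^2}\le H\tau P+\sqrt{2H\Omega}. \tag{9}$$

**Step 2. The teacher direction.** Since the $\omega_{h\gamma}$ are bounded, we may differentiate under the expectation:

$$\nabla_{w_h}F=\mathbb E\sum_\gamma\omega_{h\gamma}(\gamma_*-\gamma)\xi .$$

Let $\mathrm{gap}=\min_{\gamma\ne\gamma_*}\langle w_*,(\gamma_*-\gamma)\xi\rangle\ge0$. Then $\langle\nabla_{w_h}F,w_*\rangle\ge\mathbb E[\Omega_h\,\mathrm{gap}]\ge0$.

By (A.2), the variable $\langle w_*,(\gamma-\gamma')\xi\rangle$ has variance at least one whenever $\gamma\ne\gamma'$. For every $s>0$ we therefore have

$$\mathbb P(\mathrm{gap}<s)\le N^2s,\qquad\mathbb E[\Omega;\ \mathrm{gap}\ge s]\le D/s. \tag{10}$$

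Together with (8), this gives $\mathbb E\Omega\le D/s+4HN^2s/\tau^2$. Optimizing over $s$ yields

$$\mathbb E\Omega\le4N\sqrt{HD}/\tau. \tag{11}$$

Also by (8), $\omega_{h\gamma}|\Delta_{h\gamma}|\le(2/\tau)\sqrt{\omega_{h\gamma}}$. Thus

$$|R|=\Big|\mathbb E\sum_{h,\gamma}\omega_{h\gamma}\Delta_{h\gamma}\Big|\le\frac2\tau\sqrt{HN\,\mathbb E\Omega},$$

and (7) follows from (11).

**Step 3. The variance of $P$.** Consider the convex set

$$\mathcal C_s=\{\xi:\langle w_*,\xi-\gamma\xi\rangle\ge s\text{ for all }\gamma\ne I\}.$$

Its interior contains all large multiples of $w_*$. Let $\nu$ be the standard Gaussian measure conditioned on $\mathcal C_s$.

The event $\{\mathrm{gap}\ge s\}$ is the disjoint union of the sets $\gamma\mathcal C_s$. The map $\xi\mapsto\gamma\xi$ only permutes the keys, so it preserves $P$, $\Omega$ and the Gaussian measure. Hence the law of $(P,\Omega)$ given $\mathrm{gap}\ge s$ is its law under $\nu$.

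On $\mathcal C_s$ we have $\gamma_*=I$. There $P$ agrees with a smooth Lipschitz function whose gradient is $\sum_{h,\gamma}\omega_{h\gamma}(I-\gamma)^\top w_h$. This gradient has norm at most $2M\Omega$. Since $0\le P\le1$, (F1) and (10) give

$$\operatorname{Var}P\le\mathbb E(P-\mathbb E_\nu P)^2\le N^2s+\mathbb P(\mathrm{gap}\ge s)\,\mathbb E_\nu|P-\mathbb E_\nu P|\le N^2s+\frac{3MD}s .$$

Optimizing over $s$ gives $\operatorname{Var}P\le4N\sqrt{MD}$. Finally, $F(1-F)=\operatorname{Var}P+\mathbb E[P(1-P)]$, so (9) and (11) yield (6). ∎

The next lemma is the only place where sharing is used.

**Lemma 3.** *With probability at least $1-\delta/2$, the parameter $\theta_1$ after the normalized step satisfies $F(\theta_1)\ge(NH)^{-CG/\rho^2}$.*

*Proof.* **Step 1. The law of the first step.** Let $\xi$ and $y$ be the cue and label of the first example, and let $o$ be its head outputs. Attention is uniform at $W=0$, and $\sum_\gamma\gamma=0$ by (A.1). The gradient of $yf_\tau(o)$ with respect to $w_h$ is therefore

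$$g_h=y\,J_h\nabla_hf_\tau(o),\qquad J_h=\frac1N\sum_\gamma\gamma\xi\,v_{\gamma,h}^\top,\qquad o_h=\frac1N\sum_\gamma v_{\gamma,h}.$$

Given $\xi$, the matrices $J_h$ and the vector $o$ are jointly Gaussian. They are uncorrelated because $\sum_\gamma\gamma\xi=0$, and so they are independent. The columns of the $J_h$ are independent and centered, with covariance proportional to

$$\Sigma=\frac1{N\|\xi\|^2}\sum_\gamma\gamma\xi\xi^\top\gamma^\top,\qquad\operatorname{tr}\Sigma=1.$$

The function $f_\tau$ is analytic, nonzero and odd in each block, so $\nabla_hf_\tau(o)\ne0$ almost surely. Conditionally on $(\xi,o)$, we can therefore write

$$g_h=y\,c_{j(h)}s_hX_h.$$

Here the $X_h$ are independent $\mathcal N(0,\Sigma)$ vectors. The numbers $c_j,s_h>0$ are determined by $(\xi,o)$ and normalized so that $\sum s_h^2=1$ over each group. The sign $y$ may depend on the $X_h$, but the estimates below hold for both signs at once.

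Define

$$Y_h=\sum_{h':\,j(h')=j(h)}\frac{\langle z_h,z_{h'}\rangle}{m}\,s_{h'}X_{h'},\qquad\bar Y=\sum_{h=1}^Hs_hX_h .$$

The gradient with respect to $W_j$ is $\sum_{j(h)=j}g_h(a\otimes z_h)^\top$. Its Frobenius norm is at most $\|a\|\sqrt m\sum_{j(h)=j}\|g_h\|$. So, whenever all $\|X_h\|\le2$, the queries after the step are

$$w_h=\lambda_{j(h)}\,yY_h,\qquad\text{with }\ \lambda_j\ge\frac{\|a\|}{2\sqrt H}=\log(8NH). \tag{12}$$

**Step 2. A direction on which all heads agree with the teacher.** Put $L=\log(NH/\delta)$.

The matrix $\Sigma$ is symmetric and commutes with $\Gamma$. By (A.1) and Schur's lemma, it is scalar on each irreducible block. Its trace on a block is the fraction of $\|\xi\|^2$ that lies in that block. The blocks have dimension at most two, and (A.1) forces $p<N$. Since $\Gamma$ is abelian, $\operatorname{tr}(\gamma\Sigma)=\langle\xi,\gamma\xi\rangle/\|\xi\|^2$.

By (A.1), (F2) and a union bound, with probability at least $1-\delta/4$,

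$$\|\Sigma\|\le CL/p,\qquad\operatorname{tr}(\gamma\Sigma)\le1/2\quad\text{for all }\gamma\ne I .$$

Fix such a cue, and fix $o$. The coefficient vectors of $Y_h$ and $\bar Y$ with respect to $(X_1,\dots,X_H)$ have norms at most $1$ and $\sqrt G$. By (A.3), their inner product $\rho_h$ is at least $\rho$.

Thus $\langle Y_h,\gamma\bar Y\rangle$ is a quadratic form in standard Gaussians with mean $\rho_h\operatorname{tr}(\gamma\Sigma)$. Its matrix has Frobenius norm at most $\sqrt{G\|\Sigma\|}$ and operator norm at most $\sqrt G\|\Sigma\|$. The variables $\langle Y_h,\gamma w_*\rangle$ and $\langle w_*,\gamma\bar Y\rangle$ are centered Gaussians with variance at most $G\|\Sigma\|$.

Now use $p\ge C\rho^{-2}GL^2$, (F2) and Gaussian tail bounds. With probability at least $1-\delta/4$, for all $h$ and $\gamma$,

$$|\langle Y_h,\gamma\bar Y\rangle-\rho_h\operatorname{tr}(\gamma\Sigma)|,\quad|\langle Y_h,\gamma w_*\rangle|,\quad|\langle w_*,\gamma\bar Y\rangle|\ \le\ \rho/16,$$

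and also $\|X_h\|\le2$, $\|Y_h\|\le2$ and $\|\bar Y\|\le2\sqrt G$.

Put $\psi=w_*+y\bar Y$ and $\mathcal B=\{w_*,yY_1,\dots,yY_H\}$. Then $\|\psi\|\le3\sqrt G$, and

$$\langle b,\psi-\gamma\psi\rangle\ge\rho/4\qquad\text{for all }b\in\mathcal B\text{ and }\gamma\ne I. \tag{13}$$

Indeed, for $b=yY_h$ the left side is at least $\rho_h/2-4\rho/16$. For $b=w_*$ it is at least $1/2-2\rho/16$, by (A.2).

**Step 3. Fresh cues near this direction.** Put $\beta=\sqrt{8\log(4N(H+1))}$ and

$$\mathcal A=\{x:|\langle b,\gamma x\rangle|\le\beta\text{ for all }b\in\mathcal B,\ \gamma\in\Gamma\}.$$

This set is symmetric, and a union bound shows that its Gaussian measure is at least $1/2$. Let $t=4(2\beta+1)/\rho$. By (F3), a fresh cue $\xi'$ lies in $t\psi+\mathcal A$ with probability at least

$$\tfrac12e^{-9Gt^2/2}\ge(NH)^{-CG/\rho^2}.$$

For such a cue, (13) gives $\langle b,\xi'-\gamma\xi'\rangle\ge1$ for all $b\in\mathcal B$ and $\gamma\ne I$. So $\gamma_*=I$, and (12) gives $U_h\le1/(8H)$ for every head.

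By (5), $\sqrt{1-\alpha_h^2}\le U_h+2\tau$. Lemma 1 then gives $P(\xi')\ge1-\frac18-2H\tau\ge\frac12$. Since $P\ge0$ for every cue, the lemma follows. ∎

**Lemma 4.** *Let $Z=pqm\Lambda NH/(\tau\delta)$ and $\phi\in(0,1]$. There are $\eta$ and $n\le(Z/\phi)^C$, depending only on $Z$ and $\phi$, with the following property. If $F(\theta_1)\ge\phi$, then $F(\theta_{n+1})\ge1-\varepsilon$ with probability at least $1-\delta/2$.*

*Proof.* Note that $1/\varepsilon\le Z$. Fix a time horizon $t\ge4$, to be chosen in Step 3, and let $\eta=t/n\le1$. Write $\theta_{s+1}=\theta_s+\eta\hat g_s$, where $\hat g_s=\nabla F(\theta_s)+\zeta_s$ is the stochastic gradient.

**Step 1. Controlling the noise.** We have the following bounds on derivatives.

- The readout satisfies $\|\nabla f_\tau\|\le1/\tau$ and $\|\nabla^2f_\tau\|\le2/\tau^2$.
- The first two derivatives of $o_h$ in $w_h$ have norm at most $C(1+\|\xi\|)^2\|v\|$.
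- By (A.3), the first two derivatives of $w_h$ in $\theta$ have norm at most $Z^C(1+\|\theta-\theta_1\|)^C$.

So the gradient and Hessian of $yf_\tau(o)$ in $\theta$ have norm at most

$$Z^C(1+\|\theta-\theta_1\|)^C(1+\|\xi\|+\|v\|)^C.$$

Let $r_s=F(\theta_{s+1})-F(\theta_s)-\eta\langle\nabla F(\theta_s),\hat g_s\rangle$. Suppose $\|\theta_s-\theta_1\|\le t$. By Taylor's theorem and Gaussian moment bounds, the conditional means of $\|\hat g_s\|^2$ and $|r_s|/\eta^2$ are then at most $(Zt)^C$.

Stop the process at the first index with $\|\theta_s-\theta_1\|>t$, and consider the stopped partial sums

$$\eta\sum\zeta_s,\qquad\eta\sum\langle\nabla F(\theta_s),\zeta_s\rangle,\qquad\eta\sum\langle W^{(s)},\zeta_s^W\rangle,\qquad\eta^2\sum\|\hat g_s\|^2,\qquad\sum|r_s| .$$

Here $W^{(s)}$ and $\zeta_s^W$ are the $W$-components of $\theta_s$ and $\zeta_s$. The first three sums are martingales with second moments at most $\eta(Zt)^C$. The last two are increasing, with means at most $\eta(Zt)^C$.

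Put $\beta=\phi/(16Z)\le\varepsilon\phi/16$. By the inequalities of Doob and Markov, there is $n\le(Zt/\phi)^C$ such that all five sums stay below $\beta$ in norm with probability at least $1-\delta/2$. We work on this event.

Up to the stopping time,

$$F(\theta_{k})\ge\phi+\eta\sum_{s<k}\|\nabla F(\theta_s)\|^2-2\beta .$$

Since $F\le1$, it follows that

$$F(\theta_k)\ge\phi/2,\qquad\eta\sum_{s<k}\|\nabla F(\theta_s)\|^2\le1 . \tag{14}$$

By Cauchy–Schwarz, $\|\theta_k-\theta_1\|\le\sqrt t+\beta<t$. So the process is never stopped, and (14) holds for all $k\le n+1$. The same expansion gives $F(\theta_{n+1})\ge F(\theta_s)-3\beta$ for every $s$.

**Step 2. Passing from $\theta$ to the queries.** The loss on each example is invariant under $(W,a)\mapsto(W/\lambda,\lambda a)$ for $\lambda>0$. Hence $\langle a,\hat g^a\rangle=\langle W,\hat g^W\rangle$ at every step. It follows that $\|a\|^2-\|W\|_F^2$ changes by at most $\eta^2\|\hat g_s\|^2$ in step $s$. This quantity starts at $4H\log^2(8NH)-G\ge2$, so $\|a\|\ge1$ throughout.

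Now move every $W_j$ in the direction $w_*(a\otimes\mathbf 1)^\top/(\|a\|\sqrt{mG})$. This is a unit direction in parameter space. It moves $w_h$ with velocity $\|a\|(\mathbf 1^\top z_h)\,w_*/\sqrt{mG}$.

Each term of $D$ is nonnegative and $\mathbf 1^\top z_h\ge1$, so $\|\nabla F\|\ge\|a\|D/\sqrt{mG}$. Also $M\le\sqrt m\,\|a\|\,\|W\|_F$. Therefore

$$D\le\sqrt{mG}\,\|\nabla F\|,\qquad MD\le m\sqrt G\,\|W\|_F\|\nabla F\| . \tag{15}$$

**Step 3. The weights grow more slowly than $\sqrt t$.** The queries are linear in $W$, so $\langle W,\nabla_WF\rangle=R$. By (7), (15), Hölder's inequality and (14),

$$\|W^{(k)}\|_F^2\le G+3\beta+2\eta\sum_{s<k}R(\theta_s)\le Z^C\Big(1+\eta\sum_{s\le n}\|\nabla F(\theta_s)\|^{1/4}\Big)\le Z^Ct^{7/8}.$$

By (14), some $s\le n$ has $\|\nabla F(\theta_s)\|\le t^{-1/2}$. At this index, (15) gives $D\le Z^Ct^{-1/2}$ and $MD\le Z^Ct^{-1/16}$. Then (6) yields

$$F(\theta_s)\big(1-H\tau-F(\theta_s)\big)\le Z^Ct^{-1/32}.$$

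Choose $t=(Z/\phi)^{C'}$, with an absolute constant $C'$ large enough that the right side is at most $\varepsilon\phi/8$. Since $F(\theta_s)\ge\phi/2$, we get $1-F(\theta_s)\le H\tau+\varepsilon/4\le\varepsilon/2$. Thus

$$1-F(\theta_{n+1})\le\varepsilon/2+3\beta\le\varepsilon.\qquad∎$$

*Proof of Theorem 2.* By Lemma 3, the hypothesis of Lemma 4 holds with $\phi=(NH)^{-CG/\rho^2}$, with probability at least $1-\delta/2$. Apply Lemma 4. Since $p<N$, the factor $(pNH)^C$ is absorbed into $(NH)^{CG/\rho^2}$. ∎

### B.3 Verification of the Assumptions

**Positional codes.** Let $64\log N\le p<N$.

- *Sign code.* Let $N=2^b$. Choose $p$ distinct nontrivial characters of $\mathbb F_2^b$ uniformly at random, and let the group act diagonally through them.
- *Rotary code.* Let $N$ be odd and $p$ even. Choose $p/2$ distinct frequencies $k$ uniformly from $\{1,\dots,(N-1)/2\}$. Let $l\in\mathbb Z_N$ act on the corresponding coordinate plane by rotation through $2\pi kl/N$.

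In both cases the blocks are irreducible, nontrivial and pairwise inequivalent. For a non-identity element, $\operatorname{tr}\gamma/p$ is an average of at least $p/2$ numbers in $[-1,1]$. They are sampled without replacement from a population with mean $-1/(N-1)$.

Hoeffding's inequality gives $\mathbb P(\operatorname{tr}\gamma>p/4)\le e^{-p/64}$. By a union bound, some choice satisfies (A.1). The trace bound also shows that the action is faithful, so $|\Gamma|=N$.

Every $w_*\in\{\pm p^{-1/2}\}^p$ then satisfies (A.2), because $\langle w_*,\gamma w_*\rangle=\operatorname{tr}\gamma/p$.

**The HyRA generator.** Let $W'$ have i.i.d. centered entries of variance at most $2/d_e$, which includes Kaiming initialization. Since $\|\mathrm{LN}(e_h)\|^2\le d_e$, each preactivation $x$ is centered with variance at most $2$.

We have $\log\sigma(x)\ge-\log2+x/2-x^2/8$. For the preactivations $x,x'$ of one hidden unit at two heads, Jensen's inequality gives

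$$\mathbb E\,\sigma(x)\sigma(x')\ge e^{-1/2}/4>0.15.$$

The hidden units are independent. By Hoeffding's inequality, if $m\ge C\log(H/\delta)$, then with probability at least $1-\delta$ we have $\langle z_h,z_{h'}\rangle\ge m/8$ for all $h,h'$.

The bias coordinate gives $\mathbf 1^\top z_h\ge1$. The chain rule gives the derivative bounds, with $\Lambda$ polynomial in $d_e$, the initial norm of $W'$, and the inverse of the stabilizing constant in $\mathrm{LN}$.
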